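# Limits of the polyhedral approach to multicommodity survivable network design on graphs with few cycles

Claude

*Autonomous unpublished manuscript*

**Summary.** Stoer and Dahl strengthened the formulation of multicommodity survivable network design with inequalities from knapsack and connectivity subproblems. We study how far such strengthening can go when the supply graph is 2-node connected and has a small cyclomatic number $\nu$. Without failures, band inequalities give a bound within a factor 6 of the optimum for $\nu\le2$. For $\nu=3$, every 0/1 covering polytope is a face of a design polytope of polynomial encoding size. Consequently no linear programs of polynomial size have a bounded gap, and, for data given in binary, approximation within some logarithmic factor is NP-hard. With single failures the same jump occurs between $\nu=3$ and $\nu=4$. For single failures and $\nu=2$, the worst-case gap of the band inequalities with at most two terms is exactly $4/3$, and no linear programs of polynomial size do better.

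*Mathematics Subject Classification (2020):* 90C35, 90C57, 68Q17

## 1. Introduction

Telecommunication transport networks tend to be sparse, with many stations strung along a few rings. A planner may hope that such networks admit strong linear formulations even if general networks do not. In this paper we determine how many independent cycles it takes to destroy this hope.

We consider the MULTISUN problem of Stoer and Dahl [18]. For each edge of a supply graph one selects a capacity from a finite list, at minimum total cost, so that given demands can be routed simultaneously. In Model 1 this is required of the intact network. In Model 2 it is also required after any single failure. Stoer and Dahl derived band, partition, cut and lifted two-cover inequalities for the associated polytopes, and they reported small gaps in computations.

The *cyclomatic number* of a connected graph is $\nu=|V|$ subtracted from $|E|+1$. When it is bounded, the subproblems behind these inequalities become easy. A minimal cut has at most $\nu+1$ edges, so its knapsack problem can be solved by enumeration. The uncapacitated Steiner forest problem is polynomial (Feldmann and Lampis [7]). If the demands need not be routed simultaneously, the knapsack cover inequalities of Carr et al. [2] give ratio $\nu+2$.

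Our purpose is to show that MULTISUN behaves very differently. The table lists the results, all for 2-node connected supply graphs.

| Result | Model 1 | Model 2 |
|---|---|---|
| Bands with at most two terms have gap $4/3$, the best possible in polynomial size | – | $\nu=2$ |
| Bands with at most six terms have gap at most 6 | $\nu\le2$ | $\nu\le3$ |
| Every 0/1 covering polytope is a face; some ratio $\gamma\log\lvert V\rvert$ is NP-hard for binary data | $\nu=3$ | $\nu=4$ |
| Ratio $2^{\log^{1-\delta}\lvert V\rvert}$ is impossible even for polynomially bounded data, unless NP has quasi-polynomial algorithms | $\nu=4$ | $\nu=5$ |

The third row is the main result. For Model 1 the graph is a ring with two subdivided chords, and it is series-parallel. Unless NP = coNP, a logarithmic gap remains there for every class of inequalities with short certificates, even if the class is exponentially large and is separated exactly.

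Strong inapproximability results for capacitated network design were proved by Even, Kortsarz and Slany [5] and Chakrabarty et al. [3] for directed graphs, and by Chakrabarty et al. [4] for undirected graphs. These reductions, like the familiar one from the knapsack problem, use graphs of unbounded cyclomatic number. We know of no earlier inapproximability result for the problem at bounded $\nu$. Our constructions store the hard instance in the demands and capacities, and the supply graph is a subdivision of one fixed graph.

Several ingredients are borrowed. Forcing routes by saturated edges is a standard device, see Even, Itai and Shamir [6]. The second row of the table is an easy consequence of Karzanov's work on planar graphs with three holes [12], and serves to show that the third row is sharp. The ratio $4/3$ for vertex cover in tripartite graphs is due to Hochbaum [9]; for its tightness see [8]. Our lower bounds on the size of linear programs are transferred from Bazzi et al. [1], and the argument about certificates follows Karp and Papadimitriou [11].

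Section 2 recalls the model. In Sect. 3 we show how a multicommodity flow on four or five long paths can simulate a directed network. Section 4 derives the lower bounds from this. Section 5 treats graphs with fewer cycles, and Sect. 6 lists open questions.

We write $x(B)=\sum_{i\in B}x_i$. A *bond* is a minimal nonempty cut; every cut is a disjoint union of bonds. A *theta graph* consists of three internally disjoint paths between two nodes. The theta graphs are the 2-node connected graphs with $\nu=2$. Paths are simple, and flows may be fractional.

## 2. Mathematical model

### 2.1. Designs and polytopes

Let $G=(V,E)$ be the undirected supply graph, and let $d_f>0$ be the demand of each node pair $f\in D$. Edge $e$ has capacity levels $0=M_e^0<M_e^1<\dots<M_e^{T_e}$, the last of which is at least the total demand. Put $I=\{(e,t): e\in E,\ 1\le t\le T_e\}$. A *design* is a vector $x\in\{0,1\}^I$ with

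$$1\ge x_e^1\ge\dots\ge x_e^{T_e}\ge0\qquad(e\in E).\tag{1}$$

It has capacities $y_e=\sum_t(M_e^t-M_e^{t-1})x_e^t$ and cost $c^{\mathrm T}x$, where $c\ge0$.

A design is feasible in Model 1 if $y$ allows a multicommodity flow. By [10, 15] this is equivalent to the *metric inequalities*

$$\sum_{e\in E}\mu_ey_e\ \ge\ \sum_{f\in D}\pi_f^\mu d_f\qquad(\mu\ge0),\tag{2}$$

where $\pi^\mu_f$ is the distance between the ends of $f$ under the lengths $\mu$.

In Model 2 a flow must also exist after the deletion of any one edge. One may require the same after the deletion of any one node together with its demands. All our results on Model 2 hold both with and without node failures.

MSUN denotes the convex hull of the feasible designs in the model at hand. We assume that it is nonempty, but not that it is full-dimensional.

### 2.2. Relaxations

A *relaxation* is a linear system, possibly with auxiliary variables, whose projection to $\mathbb R^I$ contains MSUN. It may depend on all data except the costs. Its *size* is its number of inequalities. It has *gap at most* $\rho$ if, for every $c\ge0$, the integer optimum is at most $\rho$ times its minimum.

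A *band* is a set $B\subseteq I$ with at most one element for each edge. We call it *valid* if $x(B)\ge1$ holds on MSUN. This can be tested in polynomial time, since it means that the largest design with $x(B)=0$ is infeasible.

Suppose that a design $\hat x$ violates a metric inequality in some operating state. Then the first steps not used by $\hat x$ on the edges of the support of that inequality form a valid band $B$ with $\hat x(B)=0$. This is how band inequalities arise in [18].

Let $\mathrm{LP}_k$ consist of (1) and the inequalities $x(B)\ge1$ for all valid bands with $|B|\le k$. For fixed $k$ it can be written down in polynomial time.

A class of valid inequalities is *certifiable* if its members have polynomial encoding length and membership is in NP. For bounded $\nu$, the following inequalities of [18] lie in such a class.

- Band, strengthened band and cut inequalities. Indeed, $x(B)\ge2$ is valid exactly when deleting any one element of $B$ leaves a valid band.
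- Lifted two-cover inequalities, which follow from these by one rounding step.
- Partition inequalities with connected shores, whose definition refers to polynomially many bonds.

### 2.3. Representing 0/1 sets

**Definition 3.** *Consider an instance with all $T_e\le2$, and distinguished edges $e_1,\dots,e_n$ that have two steps. For $\xi\in\{0,1\}^n$ let $x(\xi)$ be the design that uses all first steps, the second step of $e_j$ if $\xi_j=1$, and no other second step. The instance* represents *a nonempty set $X\subseteq\{0,1\}^n$ if $x(\xi)$ is feasible exactly when $\xi\in X$.*

**Lemma 4.** *Suppose that an instance represents $X$.*

*(i) The polytope $\operatorname{conv}X$ is affinely isomorphic to a face of MSUN.*

*(ii) For weights $\omega\ge0$ one can choose costs such that $x(\xi)$ costs $\omega^{\mathrm T}\xi$, and such that every feasible design yields, in polynomial time, a point of $X$ whose weight is at most the cost of the design.*

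*(iii) A relaxation of MSUN with gap at most $\rho$ yields a relaxation of $\operatorname{conv}X$ of the same size with gap at most $\rho$.*

*Proof.* Fixing variables at 0 or 1 defines a face, which gives (i).

For (ii), let all first steps be free. Let the second step of $e_j$ cost $\omega_j$, and let every other second step cost $\sum_j\omega_j$. If a feasible design uses one of these other steps, return the all-ones vector, which lies in $X$ by monotonicity. Otherwise add all first steps to obtain a feasible design $x(\xi)$.

For (iii), substitute $x=x(\xi)$ in the relaxation and use the costs from (ii). The substitution cannot lower the minimum, and the two integer optima agree. □

## 3. Simulating directed networks on a few paths

### 3.1. Frames and chain networks

Fix $k\in\{4,5\}$. A *$k$-frame* has four hubs $o,u,v,r$, the edges $ou$ and $ov$, and $k$ internally disjoint paths, each with at least one inner node:

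- $P_1$ and $P_2$ lead from $u$ to $r$;
- $P_3$ leads from $o$ to $r$;
- $P_4$, and $P_5$ if $k=5$, lead from $v$ to $r$.

We picture $r$ on the right. A frame is series-parallel and 2-node connected, and it has $\nu=k-1$. Adding the edge $or$ preserves the first two properties and gives $\nu=k$.

The networks that we simulate are drawn on an auxiliary infinite graph. Its vertices are the *sites* $i^+(z)$ and $i^-(z)$, where $i\in\{1,\dots,k\}$ is the *index* and $z\in\mathbb Z^2$. Put $\gamma_{12}=\gamma_{21}=(1,0)$ and $\gamma_{45}=\gamma_{54}=(0,1)$, and let $\gamma_{ij}=(0,0)$ for all other pairs. For $i\ne j$, the site $i^+(z)$ is *adjacent* to $j^-(z+\gamma_{ij})$.

The *position* of a site is
$$p(i^-(z))=z-(\tfrac14,0),\qquad p(i^+(z))=(\tfrac14,0)-z .$$
Distinct sites with the same index have distinct positions. Adjacent sites $C,C'$ with indices $i,j$ satisfy

$$p(C)+p(C')=\gamma_{ij}.\tag{5}$$

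**Definition 6.** *A* chain network *of order $k$ occupies finitely many sites and consists of the following.*

- *Each occupied site holds a directed path with at least one node, called its* chain.
- *Further arcs, called* links, *lead from a node at a positive site to a node at an adjacent negative site. No two links are parallel. Link $a$ has integer bounds $\underline f_a<\overline f_a$.*
- *Each node $w$ has an integer balance $\beta(w)$.*
- *Certain chain arcs $a_1,\dots,a_n$ are designated as* switches.

*For $\xi\in\{0,1\}^n$, a* $\xi$-flow *is a real vector $f$ on the arcs such that outflow minus inflow equals $\beta(w)$ at each node $w$, the link bounds hold, and $f_a\le0$ on every chain arc except the switches $a_j$ with $\xi_j=1$.*

Thus flow can always move backwards along a chain. It can move forwards only through an open switch. Since link bounds may be negative, a link can model an arc in either direction, or in both.

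### 3.2. The simulation

**Theorem 7.** *Let a chain network of order $k$ with $N$ nodes be given, and suppose that $X=\{\xi:\text{a }\xi\text{-flow exists}\}$ is nonempty. Put*
$$U=1+\sum_w|\beta(w)|+\sum_{\text{links }a}\big(|\underline f_a|+|\overline f_a|\big).$$
*One can construct in polynomial time an instance of Model 1 on a $k$-frame that represents $X$. It has at most $N+9$ nodes, and its demands and capacities are integers of value at most $20U$. The same holds for Model 2 on the frame with the edge $or$ added.*

*Proof.* We may assume that each index occurs, by adding isolated nodes of balance zero at unused sites. Compute an integral flow $f^0$ with all switches open. Summing the balance equations over an initial part of a chain shows that $|f^0_a|\le U$ on chain arcs.

*The graph.* The inner nodes of $P_i$ are the nodes at the sites with index $i$. Place the chains on $P_i$ from left to right in lexicographically increasing order of position. A chain at a positive site runs from left to right, and a chain at a negative site from right to left.

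Each chain arc becomes a *chain edge* of the same name. All other edges are called *rigid*. They are $ou$, $ov$, the $2k$ *end edges* of the paths, and the *connectors* between consecutive chains.

*The demands.* Each link $a$ gives a demand $d_a=\overline f_a-\underline f_a$ between its ends. These ends lie on different paths. The *right route* of $a$ follows both paths to $r$. Its *left route* follows both paths to their left ends and joins these through $ou$ and $ov$ as needed. The link demands sum to at most $U$. We add a *through demand* of $3kU$ between $o$ and $r$.

For $0\le\lambda\le d$, the *standard routing* $\lambda$ sends $\lambda_a$ on the left route of link $a$ and the rest on its right route. It sends $3U$ of the through demand along each $P_i$. Let $L_e(\lambda)$ be the resulting load of edge $e$.

*The capacities.* Put $\lambda^0_a=f^0_a-\underline f_a$, and define
$$M_e^1=\begin{cases}L_e(\lambda^0)&\text{if $e$ is rigid},\\ L_e(\lambda^0)-2f^0_e&\text{if $e$ is a chain edge},\end{cases}\qquad M_e^2=20U.$$
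Every edge carries at least $3U$ of through traffic, and the total demand is at most $16U$. Hence $U\le M_e^1\le18U$. The distinguished edges are the switches.

*Step 1: a routing within the capacities of $x(\xi)$ is standard and saturates all end edges.*

Every path that serves a demand uses at least two end edges. Standard routings use exactly two, so the total capacity of the end edges is twice the total demand. Therefore every path carrying flow uses exactly two end edges, and all end edges are saturated.

For a link demand, only the left and right routes remain. The link demands then put a fixed total load on the two end edges of $P_i$, however they are split. Saturation forces the through traffic on $P_i$ to be $3U$.

*Step 2: the rigid edges.*

Consider a standard routing $\lambda$. Put $\varepsilon=\lambda-\lambda^0$ and $\Delta_e=L_e(\lambda)-L_e(\lambda^0)$. For an inner node $w$, let $\varepsilon(w)$ be the sum of $\varepsilon_a$ over the links at $w$. For a site $C$, let $\varepsilon(C)$ be the sum of $\varepsilon(w)$ over its nodes. We claim that the following are equivalent.

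- (A) $\varepsilon(C)=0$ for all occupied sites $C$.
- (B) $\Delta_e=0$ on all rigid edges.
- (C) $\Delta_e=0$ on all end edges, and $\Delta_e\le0$ on the other rigid edges.

Let $e$ and $e'$ be the edges to the left and right of an inner node $w$. Traffic passing through $w$ loads both equally. A link $a$ at $w$ puts $\lambda_a$ on $e$ and $d_a-\lambda_a$ on $e'$. Hence

$$\Delta_{e'}-\Delta_e=-2\varepsilon(w).\tag{8}$$

The leftmost edge $e$ of $P_i$ carries all left routes that start on $P_i$, so

$$\Delta_e=\sum_{w\text{ inner node of }P_i}\varepsilon(w).\tag{9}$$

Assume for the moment that $\Delta$ vanishes on the end edges. Let $\varepsilon_{12}$ be the sum of $\varepsilon_a$ over the links between $P_1$ and $P_2$. Define $\varepsilon_{45}$ in the same way, as zero if $k=4$. The edge $ou$ lies on the left routes of the links with exactly one end on $P_1\cup P_2$. Adding (9) for $i=1,2$ therefore gives $\Delta_{ou}=-2\varepsilon_{12}$. Likewise $\Delta_{ov}=-2\varepsilon_{45}$. By (5),
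$$2\sum_C\varepsilon(C)\,p(C)=2(\varepsilon_{12},\varepsilon_{45})=-(\Delta_{ou},\Delta_{ov}).$$

We evaluate the same sum in a second way. By (8), $2\varepsilon(C)$ is the value of $\Delta$ on the rigid edge to the left of $C$ minus its value on the rigid edge to the right. For a connector $e$, let $q_e$ be the position of the site to its right minus that of the site to its left. Summation by parts shows that the sum equals $\sum_e\Delta_eq_e$, taken over the connectors. Thus, whenever $\Delta$ vanishes on the end edges,

$$\sum_{\text{connectors }e}\Delta_e\,q_e+\Delta_{ou}\,(1,0)+\Delta_{ov}\,(0,1)=(0,0).\tag{10}$$

The vectors $q_e$, $(1,0)$ and $(0,1)$ are all lexicographically positive. So (C) implies (B), and the converse is trivial. By (8), (B) implies (A). Finally assume (A). Then (9) and (8) show that $\Delta$ vanishes on the end edges and connectors, and (10) gives $\Delta_{ou}=\Delta_{ov}=0$. This proves the claim.

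*Step 3: the chain edges.*

Suppose that (B) holds. Put $f_a=f^0_a+\varepsilon_a=\underline f_a+\lambda_a$ on links, and $f_e=f_e^0+\Delta_e/2$ on chain arcs. Take $w,e,e'$ as in (8). Passing from $f^0$ to $f$ changes the net outflow of $w$ by
$$\pm\Big(\tfrac12\Delta_{e'}-\tfrac12\Delta_e+\varepsilon(w)\Big)=0,$$
where the sign is that of the site. The formula also holds at the ends of a chain, because rigid edges have $\Delta=0$.

So $f$ satisfies the balance equations. Since the chain arcs form a forest, it is the only vector with these link values that does. For every chain edge,

$$L_e(\lambda)-M_e^1=\Delta_e+2f^0_e=2f_e.\tag{11}$$

Now let $x(\xi)$ be feasible. By Step 1 it has a standard routing that satisfies (C). The vector $f$ just constructed respects the link bounds. By (11) it has $f_e\le0$ on all chain arcs other than the open switches. Hence $\xi\in X$.

Conversely, let $f$ be a $\xi$-flow, and put $\lambda_a=f_a-\underline f_a$. All links at a site have the same direction. Summing the balance equations of $f$ and $f^0$ over a site therefore gives (A). By (B), the rigid edges are within capacity. By uniqueness, (11) holds for the given $f$, so the chain edges at their first level are within capacity. Open switches have capacity above the total demand. Hence $x(\xi)$ is feasible.

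*Step 4: Model 2.*

Add the edge $or$, with a single step of capacity $20U$. The failure of this edge leaves exactly the instance above.

In every other state, send the through demand over $or$, unless a node failure has deleted that demand. What remains of the frame is connected, and each of its edges has capacity at least $U$. The remaining link demands can thus be routed on arbitrary paths. These states put no condition on $\xi$. □

The number of paths matters. With the indices $1,2,3$ alone, the graph of sites falls apart into hexagons. We shall see that a fourth index provides two parallel infinite lines, and a fifth provides rows and columns that cross without meeting.

## 4. Hard faces of MULTISUN polytopes

### 4.1. Covering polytopes

**Theorem 12.** *Let $A$ be a nonnegative integer $m\times n$ matrix and $b$ a positive integer vector such that $X=\{\xi\in\{0,1\}^n:A\xi\ge b\}$ is nonempty. One can construct in polynomial time an instance with $O(mn)$ nodes that represents $X$. Its supply graph is series-parallel and 2-node connected, with $\nu=3$ in Model 1 and $\nu=4$ in Model 2. In particular, $\operatorname{conv}X$ is affinely isomorphic to a face of MSUN.*

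*Proof.* Replace each $A_{ij}$ by $(n+1)A_{ij}+1$ and each $b_i$ by $(n+1)b_i$. This does not change $X$, because $\sum_j\xi_j\le n$. Next multiply row $i$ by $K^i$, where the integer $K$ exceeds all entries. Now $b$ and every column of $A$ are positive and strictly increasing in $i$. The entries still have polynomially many bits. Put $A_{0j}=b_0=0$.

We build a chain network of order 4, writing $i^\pm(j)$ for $i^\pm((j,0))$. Concatenating the following groups for $j=1,\dots,n$ gives two disjoint sequences of sites:
$$\text{collector: }\ 2^-(j),\,3^+(j),\,4^-(j),\,1^+(j);\qquad \text{feeder: }\ 1^-(j),\,4^+(j),\,3^-(j),\,2^+(j).$$
In each sequence, consecutive sites are adjacent. Moreover, $1^+(j)$ is adjacent to $3^-(j)$.

Each collector site holds $m$ nodes, at *levels* $1,\dots,m$. Its chain arcs lead from level $i+1$ to level $i$, so flow can move only towards higher levels. Nodes of equal level at consecutive sites are joined by links with bounds $[-b_m,b_m]$. At the first collector site, level $i$ has balance $-(b_i-b_{i-1})$.

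Each feeder site holds one main node. Consecutive main nodes are joined by links with bounds $[-b_m,b_m]$, and the first has balance $b_m$. The site $3^-(j)$ holds a second node $w_j$, and the switch $a_j$ leads from its main node to $w_j$. For each $i$, a link with bounds $[-(A_{ij}-A_{i-1,j}),\,0]$ leads from level $i$ of $1^+(j)$ to $w_j$. It lets $w_j$ deliver up to $A_{ij}-A_{i-1,j}$ units to level $i$. All other balances are zero.

Suppose that a $\xi$-flow exists. If $\xi_j=0$, the balance equation at $w_j$ forces all its deliveries to be zero. The collector nodes of levels $1,\dots,i$ must receive a net amount $b_i$, and they receive nothing from higher levels. Hence
$$b_i\le\sum_j\xi_j\sum_{h\le i}(A_{hj}-A_{h-1,j})=(A\xi)_i .$$

Conversely, let $A\xi\ge b$. Fill the delivery links of the open switches in order of increasing level, until $b_m$ units have been delivered. The feeder can supply these amounts. Levels $1,\dots,i$ together receive $\min\{b_m,(A\xi)_i\}\ge b_i$. Move all flow along its level to the first collector site, and there pass the surplus of levels $1,\dots,i$ to level $i+1$. This is a $\xi$-flow.

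Theorem 7 completes the proof. □

Every nonempty proper subset of $\{0,1\}^n$ that is closed upwards has the form in Theorem 12, with one row for each maximal point outside it. A complete description of MSUN on these graphs would therefore contain one for every monotone 0/1 polytope.

For quantitative consequences we use two known results.

- **Set cover** (Raz and Safra [17]). For some $\gamma_0>0$ it is NP-hard to distinguish instances with $m$ elements and $n$ sets that have a cover of a given size $K$ from those in which every cover is larger than $\gamma_0K\log(mn)$.
- **Linear programs for vertex cover** (Bazzi et al. [1, Theorem 1.1 and Sect. 6]). For each fixed $q\ge2$ and infinitely many $n$, there is a $q$-uniform hypergraph on $n$ vertices for which every relaxation of vertex cover of size $n^{o(\log n/\log\log n)}$ has gap at least $q-o(1)$.

**Corollary 13.** *There is a constant $\gamma>0$ such that the following holds on 2-node connected series-parallel graphs with $\nu=3$ in Model 1, and with $\nu=4$ in Model 2. The data are given in binary, and two steps per edge suffice.*

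*(i) It is NP-hard to approximate MULTISUN within $\gamma\log|V|$.*

*(ii) Unless NP = coNP, no certifiable class of inequalities, added to (1), has gap at most $\gamma\log|V|$ on all instances.*

*(iii) No family of relaxations of size polynomial in $|V|$ has bounded gap.*

*Proof.* Apply Theorem 12 and Lemma 4 to a set cover instance. Since $|V|=O(mn)$, we can choose $\gamma$ such that it is NP-hard to distinguish optimum at most $K$ from optimum above $\gamma K\log|V|$. This gives (i).

Suppose that a class as in (ii) exists. In the second case its linear program has value above $K$. By linear programming duality, (1) and at most $|I|$ members of the class already give this value. One can guess these members with their certificates and verify the bound in polynomial time. In the first case no guess succeeds, since the inequalities are valid. Thus the complement of an NP-complete problem is in NP.

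For (iii), fix $q$ and represent the vertex covers of the hypergraphs of [1]. Then $|V|=O(n^{q+1})$. By Lemma 4(iii), relaxations of polynomial size have gap at least $q-o(1)$. Since $q$ is arbitrary, the gap is unbounded. □

### 4.2. Fixed-charge flows

The numbers in Theorem 12 are exponentially large. One more cycle removes this restriction and gives a stronger bound.

**Theorem 14.** *Consider a digraph without loops, with nodes $1,\dots,N$, integer balances, and arcs $1,\dots,n$ of positive integer capacities $\kappa_j$. Let $X$ be the set of $\xi\in\{0,1\}^n$ for which some flow $\varphi$ with $0\le\varphi_j\le\kappa_j\xi_j$ meets the balances, and suppose $X\neq\emptyset$.*

*One can construct in polynomial time an instance with $O(Nn)$ nodes that represents $X$. Its supply graph is series-parallel and 2-node connected, with $\nu=4$ in Model 1 and $\nu=5$ in Model 2. Its numbers are bounded by a polynomial in $N$, $n$ and the absolute values of the given numbers.*

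*Proof.* We build a chain network of order 5. Node $h$ gets a *row* of sites and arc $j$ gets a *column*:

- row $h$ consists of $2^-,3^+,4^-,1^+$ at $(j,h)$, for $j=1,\dots,n$;
- column $j$ consists of $5^-,2^+,3^-,4^+$ at $(j,h)$, for $h=1,\dots,N$.

These sequences are pairwise disjoint. Consecutive sites are adjacent, because $\gamma_{12}=(1,0)$ and $\gamma_{45}=(0,1)$. Put one node at each site. Join consecutive nodes by links with bounds $[-W,W]$, where $W$ is the sum of all capacities and absolute balances. Put the balance of $h$ on one node of row $h$, and give all other nodes balance zero.

Let arc $j$ lead from $h$ to $h'$. At $3^-((j,h))$ add a node $w_j$ and a switch from $w_j$ to the column node. Add a link with bounds $[0,\kappa_j]$ from $1^+((j,h))$ to $w_j$. Add a link with bounds $[-\kappa_j,0]$ from $1^+((j,h'))$ to $3^-((j,h'))$.

In a $\xi$-flow, let $\varphi_j$ be the flow into $w_j$. This amount passes the switch and leaves column $j$ into row $h'$. It is zero if $\xi_j=0$. Summing the balance equations over each row shows that $\varphi$ meets the given balances.

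Conversely, such a flow $\varphi$ extends uniquely along the rows and columns, with absolute values at most $W$. Now apply Theorem 7. □

**Corollary 15.** *Let $0<\delta<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, MULTISUN has no polynomial-time approximation within $2^{\log^{1-\delta}|V|}$ on the graphs of Theorem 14, even if all data are polynomially bounded integers.*

*Proof.* Chakrabarty et al. [3, Theorem 1.4] prove this bound, for every $\delta$, for buying a cheapest arc set that carries a given flow between two nodes of a digraph. Their reduction uses polynomially bounded numbers. Theorem 14 and Lemma 4 preserve the ratio, and the polynomial growth in size is absorbed by changing $\delta$. □

## 5. Graphs with fewer cycles

### 5.1. Sharpness of the cyclomatic numbers

The next lemma is essentially a special case of Karzanov's theorem on planar graphs with three holes [12]. We include a direct proof.

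**Lemma 16.** *Let $G$ be connected with $\nu\le2$. If $y$ allows no multicommodity flow, then it violates an inequality (2) in which at most six edges have $\mu_e>0$.*

*Proof.* Both sides of (2) split into sums over the blocks of $G$. So some violated $\mu$ is supported on one block, and we may contract all other edges. The case of a single edge is clear. Otherwise the block consists of two or three paths $P_i$ between nodes $s$ and $t$.

Regard each edge as a segment of length $\mu_e$. Let $P_i$ have length $2h_i$, with $h_1$ the smallest, and give its points coordinates from $-h_i$ at $s$ to $h_i$ at $t$. We use two kinds of *markings*.

- (a) For $0<\theta<h_1$, mark the points $\pm\theta$ on every path.
- (b) For one index $i$ and $h_1<\theta<h_i$, mark the points $-\theta$ and $h_i+h_1-\theta$ on $P_i$.

Ignore the finitely many $\theta$ for which a node is marked. For a marking $Z$, let $\mu^Z_e$ count the marks on $e$. Each $\mu^Z$ has at most six nonzero entries, and integrating over all markings gives $\mu$.

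It suffices to show that a $\mu$-shortest path $R$ is also $\mu^Z$-shortest for every $Z$. For then the inequality for $\mu$ is the integral of the inequalities for the $\mu^Z$, and one of these is violated.

The path $R$ contains no arc longer than half of a cycle. It also continues beyond every mark that it meets. Hence it cannot join two marks by an arc that is at least half of a cycle.

In case (b), the arc of $P_i$ between the marks is half of the cycle $P_i\cup P_1$. Any other connection between them uses some $P_j$ and has length $h_i-h_1+2h_j\ge h_i+h_j$, which is at least half of $P_i\cup P_j$. So $R$ meets at most one mark. The two marks separate the graph, so $R$ is $\mu^Z$-shortest.

In case (a), the marks cut the graph into pieces, and they join these pieces like the edges of $K_{2,2}$ or $K_{2,3}$. Up to symmetry, three consecutive marks on $R$ would be $\theta$ and $-\theta$ on some $P_i$, followed by $-\theta$ on another path $P_j$. The arc between the outer two has length $h_i+h_j$, which is impossible. So $R$ meets at most two marks. A path of at most two edges in a simple bipartite graph is a shortest path, and the claim follows. □

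**Proposition 17.** *Let $G$ be 2-node connected, with $\nu\le2$ in Model 1 or $\nu\le3$ in Model 2. Then $\mathrm{LP}_6$ has gap at most 6, and it yields a polynomial-time 6-approximation.*

*Proof.* Take an optimal solution $\bar x$. Round the entries of value at least $1/6$ up and the others down. This gives a design $\hat x\le6\bar x$.

In Model 2 every failure leaves a connected graph with $\nu\le2$, and feasibility after an edge failure implies feasibility of the intact network. So in both models, if $\hat x$ were infeasible, Lemma 16 would give a valid band $B$ with $|B|\le6$ and $\hat x(B)=0$. Then $\bar x(B)<1$, a contradiction. □

### 5.2. Survivability on theta graphs

For Model 2 with $\nu=2$ we can determine the best possible gap. Let $G$ consist of three paths $P_1,P_2,P_3$ between $s$ and $t$. A bond has either two edges on one path or one edge on each path. Let $d(F)$ be the total demand separated by the bond $F$.

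**Lemma 18.** *Capacities $y$ on a theta graph survive every single edge failure if and only if*

$$y(F\setminus\{g\})\ge d(F)\qquad\text{for all bonds $F$ and all }g\in F.\tag{19}$$

*In that case they also survive the failure of any node other than $s$ and $t$.*

*Proof.* Necessity is clear. For sufficiency, note that $G-g$ has only one cycle and is therefore outerplanar. By the Okamura–Seymour theorem [14], the cut inequalities guarantee a flow in such a graph. They follow from (19): a cut of $G$ is a disjoint union of bonds, and every demand separated by the cut is separated by one of these bonds.

An inner node of a path becomes a leaf when one of its edges fails. The flow for that failure routes all demands not ending at the node without using it. □

**Proposition 20.** *In Model 2 on a theta graph, $\mathrm{LP}_2$ has gap at most $4/3$, and it yields a polynomial-time $4/3$-approximation.*

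*Proof.* Let $\bar x$ be optimal. Draw $\tau$ uniformly from $(0,1/2)$. Give one path, chosen uniformly at random, the threshold $1-\tau$, and give the other two the threshold $\tau$. Set $\hat x_e^t=1$ exactly when $\bar x_e^t$ reaches the threshold of the path containing $e$.

Each threshold has density $4/3$ on $(0,1/2)$ and $2/3$ on $(1/2,1)$. So the expected cost of the design $\hat x$ is at most $\frac43c^{\mathrm T}\bar x$.

Each condition (19) involves one edge, or two edges on different paths. The failure of $s$ or $t$ leaves a tree and gives conditions on single edges. If $\hat x$ were infeasible, there would thus be a valid band $B$ with at most two elements, on different paths, and with $\hat x(B)=0$. Two thresholds sum to at most 1, so $\bar x(B)<1$, a contradiction.

There are only $O(|I|)$ possible outcomes, and we take the cheapest. □

The matching lower bound needs only almost uniform traffic and one large demand. Uniform traffic makes the bisections the critical cuts, and small changes in the demands then single out arbitrary pairs of edges.

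**Theorem 21.** *Let $\Gamma$ be a graph on $n$ vertices with a given partition into three stable sets. The set of vertex covers of $\Gamma$ is represented by an instance of Model 2 on a theta graph with $12n+2$ nodes. Its capacities and demands are integers of order $O(n^2)$, and all demands except one lie between 4 and 8.*

*Proof.* Put $q=2n$. Give each path $2q+1$ edges, numbered $-q,\dots,q$ from $s$ to $t$. Identify the vertices in the $i$th stable set with distinct edges of $P_i$ that have numbers in $\{1,\dots,n\}$. These are the distinguished edges.

Start with demand 6 between every two nodes. Consider an edge of $\Gamma$ whose ends are the supply edges $aa'$ and $bb'$, where $a$ and $b$ are the ends closer to $s$ along their paths. Raise the demands $ab'$ and $a'b$ by 1, and lower the demands $ab$ and $a'b'$ by 1. Do this for all edges of $\Gamma$. Each demand is raised at most twice and lowered at most twice.

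If $\chi$ is the indicator function of a node set, one such change adds
$$2\,(\chi(a)-\chi(a'))\,(\chi(b)-\chi(b'))$$
to the demand leaving that set. For a bond separating $s$ from $t$, this is 2 if both supply edges are in the bond, and 0 otherwise.

Let $Y=6\binom{6q+2}{2}$ be the total demand so far. Increase $d_{st}$ by the positive amount $2Y-6(3q+1)^2$. Give the distinguished edges the levels $Y$ and $3Y$, and give all other edges the single level $3Y$.

In any design $x(\xi)$, all capacities are at least $Y$. A bond with two edges does not separate $s$ from $t$, so it satisfies (19). The failure of $s$ or $t$ leaves a connected graph with total demand at most $Y$, and is harmless as well.

Now let $F$ have one edge on each path. Let $\sigma$ be the sum of the three edge numbers, and let $\eta\le3$ be the number of edges of $\Gamma$ with both ends in $F$. The shores have $3q+1+\sigma$ and $3q+1-\sigma$ nodes. Therefore

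$$d(F)=2Y-6\sigma^2+2\eta.\tag{22}$$

If $\sigma\ne0$ or $\eta=0$, then $d(F)\le2Y$ and (19) holds.

Otherwise $F$ consists of two edges that are adjacent in $\Gamma$ and a third edge with a negative number. The third edge has capacity $3Y$, and $d(F)=2Y+2$. Here (19) holds exactly when at least one of the two distinguished edges has its second step.

Every edge of $\Gamma$ occurs in such a bond, because the number required on the third path lies between $-2n$ and $-2$. So $x(\xi)$ is feasible exactly when $\xi$ is a vertex cover. □

**Corollary 23.** *Consider Model 2 on theta graphs.*

*(i) A polynomial-time $\rho$-approximation yields a $\frac32\rho$-approximation for vertex cover in arbitrary graphs.*

*(ii) For $\rho<4/3$, no family of relaxations of size polynomial in $|I|$ has gap at most $\rho$. In particular, the worst-case gap of $\mathrm{LP}_2$ is exactly $4/3$.*

*Proof.* We use a standard product construction. Given a weighted graph $\Gamma_0$, let $\Gamma$ have three copies $(w,1),(w,2),(w,3)$ of each vertex $w$, each with the weight of $w$. Join $(w,i)$ to $(w',j)$ if $ww'$ is an edge and $i\ne j$. Apply Theorem 21 to $\Gamma$.

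Taking all copies of a cover of $\Gamma_0$ gives a cover of $\Gamma$. Conversely, given a cover of $\Gamma$, the vertices with at least two copies in it cover $\Gamma_0$, with at most half the weight. So the optima $\tau_0$ of $\Gamma_0$ and $\tau_1$ of $\Gamma$ satisfy $2\tau_0\le\tau_1\le3\tau_0$. With Lemma 4(ii), a $\rho$-approximation gives a cover of $\Gamma_0$ of weight at most $\rho\tau_1/2\le\frac32\rho\tau_0$. This proves (i).

For (ii), take the relaxation for $\Gamma$ from Lemma 4(iii) and identify the variables of the three copies of each vertex. The result is a relaxation for $\Gamma_0$ with value at least $\tau_1/(3\rho)\ge2\tau_0/(3\rho)$. It has polynomial size and gap at most $\frac32\rho<2$, contradicting [1]. □

By (i) and Khot and Regev [13], no polynomial algorithm achieves a constant ratio below $4/3$ if the Unique Games Conjecture holds and P ≠ NP. A recent preprint [16] proves the factor-two hardness of vertex cover without that conjecture. Granting its result, P ≠ NP suffices.

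## 6. Conclusions and future work

On 2-node connected graphs of cyclomatic number $\nu$, linear programs of polynomial size have a bounded gap up to $\nu=2$ in Model 1 and up to $\nu=3$ in Model 2. In this range the band inequalities of Stoer and Dahl already give a bounded gap, and in Model 2 with $\nu=2$ their worst case cannot be improved in polynomial size. With one cycle beyond this range, all covering polytopes appear as faces.

Three questions remain. Theorem 12 uses exponentially large numbers, and we do not know whether Corollary 13 holds for polynomially bounded data at the same cyclomatic numbers. We have not determined whether Model 1 is polynomially solvable on theta graphs. Finally, our instances depend on exact capacities, and our proofs give no lower bound when capacities may be exceeded by a fixed percentage. Since demand forecasts are uncertain, that variant deserves a separate study.
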